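# The Quantum Query Complexity of Hypothesis Selection in Hellinger Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belovs proved that two probability distributions at Hellinger distance $\varepsilon$ can be told apart in $\Theta(1/\varepsilon)$ quantum queries, quadratically faster than by sampling. We determine how far this extends to $M$ distributions. The input is a long string of samples, or a state-preparing oracle with arbitrary garbage.

For all $M\ge2$ and $0<\varepsilon\le1/2$, the worst-case bounded-error query complexity is $\Theta\big(\log(1+\varepsilon\sqrt M)/\varepsilon^2\big)$. Thus only a constant-factor speed-up remains when $M\ge\varepsilon^{-c}$ for a fixed $c>2$. For an explicit family, with $\varepsilon\to0$ and $M$ superpolynomial in $1/\varepsilon$, even the leading constant is the classical one. The upper bound extends to arbitrary hypotheses and an arbitrary input, with a constant approximation factor.

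We also consider testing whether one of $M$ given events has been removed from a known distribution. We find its query complexity for every collection of events, up to a factor $O(\log M)$.

## 1 Introduction

A classical sample can be used many times. Once $O(\log M/\varepsilon^2)$ samples have been drawn, all pairs among $M$ hypotheses at mutual Hellinger distance $\varepsilon$ can be compared on the same data. This is how the theory of Le Cam and Birgé turns tests into estimators, see [7].

Quantumly, a single pair can be compared quadratically faster. Belovs [5] showed that $\Theta(1/d_H(p,q))$ queries are necessary and sufficient for every $p$ and $q$. However, his algorithm interacts with the oracle in a way that depends on the pair. In this paper we ask how much of the speed-up survives when there are many pairs.

**Models.** We use the four input models of [5], which are recalled in Section 3. Our results concern three of them: a long string with prescribed frequencies, a long string of independent samples, and a quantum subroutine whose output, when measured, is a sample. The remaining model supplies the state $\sum_a\sqrt{p(a)}|a\rangle$ without garbage. It is no stronger than the others for two hypotheses, but it is much stronger for many. We count only queries.

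**Distinguishing Many Probability Distributions.** Suppose the input is one of $M$ known distributions at pairwise Hellinger distance at least $\varepsilon\le1/2$. We prove that the worst-case complexity of identifying it with bounded error is

$$
\Theta\left(\frac{\log(1+\varepsilon\sqrt M)}{\varepsilon^2}\right)=
\begin{cases}
\Theta\big(\sqrt M/\varepsilon\big)&\text{if } M\le 2/\varepsilon^2,\\
\Theta\big(\log(M\varepsilon^2)/\varepsilon^2\big)&\text{if } M\ge 2/\varepsilon^2.
\end{cases}
$$

The same number of queries suffices for *hypothesis selection*. There the hypotheses and the input are arbitrary, and the output must be as close to the input as the best hypothesis, up to a constant factor and an additive $\varepsilon$.

The hard instance is simple. A sample is a toss of $M$ coins, each showing heads with probability $\varepsilon^2$, except for one coin that never does. The task is to find this coin. As $\varepsilon\to0$ and $M\varepsilon^2\to\infty$, it takes $(1+o(1))\ln M/\varepsilon^2$ classical samples and $(1+o(1))\ln(M\varepsilon^2)/\varepsilon^2$ quantum queries. Another family, with exactly the same pairwise distances, needs only $O(1/\varepsilon)$ queries. So no formula in the Hellinger distances can extend the characterisation of [5] to many hypotheses.

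Quek, Canonne and Rebentrost [18] gave a quantum algorithm for hypothesis selection in total variation distance. It improves the running time and uses the classical number of samples. Liu and Wang [16] studied the dependence on the error probability in tests for one-parameter families. Cornelissen, Hamoudi and Jerbi [9] showed that the speed-up for Euclidean mean estimation disappears in high dimension. Sample-to-query lifting [20] gives at most the square root of the sample complexity, which is $O(\sqrt{\log M}/\varepsilon)$ here.

The closest earlier lower bound is that of Beame and Machmouchi [4] for surjectivity. Their adversary argument can be adapted to give $\Omega(\sqrt M/\varepsilon)$ for oracles with garbage when $M\le1/(2\varepsilon^2)$. It uses strings of length $O(1/\varepsilon^2)$, so it cannot reach the second regime.

**Testing One Distribution Against Many.** The theorem of [5] holds for every pair, not only for the worst one. We obtain a result of this kind for testing $p_0$ against alternatives that satisfy $p_j\le e^\kappa p_0$ pointwise, with $\kappa\le1$. The Hellinger distance is replaced by a spectral quantity $\sigma$, and the complexity is $O(1/\sigma)$ and $\Omega(\min\{1/\sigma,1/\kappa\})$. If each alternative is $p_0$ conditioned on avoiding some event, this determines the complexity up to a factor $O(\log M)$, whatever the events are. The quantity $\sigma$ is a variant of the average correlation used in lower bounds for statistical queries [11].

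**Techniques.** As in [5], the lower bound uses a tensor power of a matrix that maps one vector of amplitudes to another. In [5] this matrix is a contraction. We let its norm exceed 1, and in exchange make it diagonal up to a rank-one term. The rank-one terms are then averaged over the hypotheses, as in the hybrid argument for search [6].

The excess norm is paid once per query, because $T$ queries excite at most $T$ cells of the purified input. This last observation is from Zhandry's compressed oracle [21]. The resulting inequality resembles a one-way-to-hiding lemma [1], with an additional factor that accounts for what classical sampling can learn.

The algorithm first shortens the list of hypotheses using classical samples, and then runs a quantum tournament. The tournament uses random pivots, as in [10, 17, 18, 19]. We remove its logarithmic overhead using the nested amplification of Høyer, Mosca and de Wolf [14]. In particular, a player who beats all others in an $M$-player tournament can be found in $O(\sqrt M)$ queries. The earlier bounds known to us are $O(\sqrt M\operatorname{polylog}M)$ [2, 17, 19].

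## 2 Preliminaries

All distributions are on a finite set $A$. We write $\mu_p=\sum_a\sqrt{p(a)}|a\rangle$, and $\mu_j$ for $\mu_{p_j}$. The Hellinger distance is given by

$$
d_H(p,q)^2=\tfrac12\|\mu_p-\mu_q\|^2=1-\langle\mu_p,\mu_q\rangle .
$$

A function on $A$ is identified with the corresponding diagonal matrix, and $B^*$ is the adjoint of $B$. Bounded error means success probability at least $2/3$.

We use three known results. In each of them, a procedure may be run forwards, backwards and under a control.

**Theorem 1 (Mean estimation [15]).** *Suppose a quantum procedure outputs a real random variable of standard deviation $s$, possibly together with garbage. For any $t\ge1$, its mean can be estimated to within $s/t$, with probability at least $2/3$, in $O(t)$ runs.*

**Theorem 2 (Amplitude amplification [8]).** *Suppose a quantum procedure succeeds with an unknown probability $m>0$. One round of amplification takes three runs and multiplies the successful part of the final state by $3-4m$. A sample from the output, conditioned on success, can be obtained in an expected $O(1/\sqrt m)$ runs.*

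**Theorem 3 (Adversary bound for state-preparing oracles [5, Section 2.1]).** *Let $D_0$ and $D_1$ be sets of unit vectors in a space $\mathcal X$. Suppose each $\psi\in D_0\cup D_1$ is assigned vectors $u_\psi\in\mathcal W$ and $w_\psi\in\mathcal X\otimes\mathcal W$ such that*

$$
\langle w_\psi,(\psi-\phi)\otimes u_\phi\rangle+\langle(\psi-\phi)\otimes u_\psi,w_\phi\rangle=1
\qquad\text{for all }\psi\in D_0,\ \phi\in D_1. \tag{1}
$$

*Then $O\big(\sup_\psi(\|u_\psi\|^2+\|w_\psi\|^2)\big)$ queries suffice to decide, with bounded error, which set contains the state prepared by the oracle.*

## 3 Models

We keep the numbering of [5]. A distribution $p$ can be presented in the following ways.

- (i) By the standard oracle for a string $x\in A^n$ in which each $a$ occurs $p(a)n$ times.
- (ii) By the standard oracle for a random string $x\sim p^{\otimes n}$.
- (iii) By a unitary that prepares $\mu_p$.
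- (iv) By a unitary that prepares $\sum_a\sqrt{p(a)}|a\rangle|\psi_a\rangle$, where the $\psi_a$ are unknown unit vectors of arbitrary dimension.

Inverse and controlled queries are allowed. In models (i) and (ii), complexity is understood in the limit $n\to\infty$. Statements about model (i) assume that all probabilities are rational.

We need the following relations, none of which changes the number of queries. An algorithm for (iv) gives one for (i), since one query prepares $n^{-1/2}\sum_i|x_i\rangle|i\rangle$. An algorithm for (i) works in (ii), losing $o(1)$ in success probability as $n\to\infty$ [5, Section 3].

An algorithm for (iv) also works in (ii) when the probabilities are irrational. Indeed, the state above encodes the empirical distribution $\hat p$ of $x$. The unitary preparing it is therefore within $\|\mu_{\hat p}-\mu_p\|$ of a valid oracle for $p$, and $\mathbb E\|\mu_{\hat p}-\mu_p\|^2\le|A|/n$.

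Hence it suffices to prove upper bounds in model (iv), and lower bounds in model (ii) for all $n$.

## 4 Distinguishing Many Probability Distributions

This section proves our main result.

**Theorem 4.** *Let $M\ge2$ and $0<\varepsilon\le1/2$, and put*

$$
Q(M,\varepsilon)=\frac{\ln(1+\varepsilon\sqrt M)}{\varepsilon^2}.
$$

*The following hold in each of the models (i), (ii) and (iv).*

*(a) For any distributions $p_1,\dots,p_M$, there is an algorithm that makes $O(Q(M,\varepsilon))$ queries to an arbitrary distribution $q$ and, with probability at least $0.9$, outputs $j$ such that*

$$
d_H(q,p_j)\le C\min_i d_H(q,p_i)+\varepsilon .
$$

*Here $C$ is an absolute constant.*

*(b) There are $M$ distributions, with all pairwise Hellinger distances equal to $\varepsilon$, such that identifying the input among them with bounded error requires $\Omega(Q(M,\varepsilon))$ queries.*

Part (a), applied with $\varepsilon/2$, identifies the input in any $\varepsilon$-separated family. So the two parts match.

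We prove (a) in Section 4.1. Section 4.2 gives a lower bound for general families. In Section 4.3 we apply it to the coins from the introduction, which proves (b) and gives the leading constant.

### 4.1 Upper Bound in Model (iv)

We first need a comparison of two hypotheses that tolerates an input different from both. It uses the weights from [5, Section 4.2]. The same function underlies the $\rho$-estimators of Baraud and Birgé [3].

**Claim 5.** *Let $d=d_H(p,p')>0$. There is a test that names one of $p,p'$ as the winner, with the following property. If one of them is within distance $d/10$ of the input $q$, it wins with probability at least $2/3$ after $O(1/d)$ queries. A classical version with $N$ samples achieves probability at least $1-2e^{-Nd^2/25}$.*

*Proof.* Let $\Delta=\|\mu_p-\mu_{p'}\|=\sqrt2\,d$, and define

$$
c=\frac{\sqrt p-\sqrt{p'}}{\sqrt p+\sqrt{p'}},
$$

with $c=0$ where both distributions vanish. Then $|c|\le1$, both $\|c\mu_p\|$ and $\|c\mu_{p'}\|$ are at most $\Delta$, and $\mathbb E_pc-\mathbb E_{p'}c=\Delta^2$. The test estimates $\mathbb E_qc$ and names the distribution whose mean is closer to the estimate.

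By symmetry, assume $\|\mu_q-\mu_p\|\le\Delta/10$. Then $\|c\mu_q\|\le1.1\Delta$, and

$$
|\mathbb E_qc-\mathbb E_pc|=|\langle\mu_q-\mu_p,\,c(\mu_q+\mu_p)\rangle|\le0.21\Delta^2 .
$$

So $p$ wins if the estimation error is at most $\Delta^2/4$. The standard deviation of $c$ under $q$ is at most $1.1\Delta$. The quantum statement follows from Theorem 1 with $t=5/\Delta$, and the classical one from Bernstein's inequality. ∎

Think of the hypotheses as players. A *match* between two players at distance at least $\varepsilon$ is the test of Claim 5. A match between closer players is won by the smaller index. Thus a quantum match costs $O(1/\varepsilon)$ queries, also in superposition over the pairs.

In a list of players, fix one closest to $q$ and call it the *champion*. Let $\eta$ be its distance to $q$. Call a player *good* if its distance to the champion is less than $10\eta+\varepsilon$. Claim 5 applies to every match between the champion and a player who is not good. Every good player is within $11\eta+\varepsilon$ of $q$.

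The algorithm has three stages. Each stage replaces the current list by a sublist that contains one of its good players. The first stage is classical. It uses a version of the maximal lottery [12] in which the weights are capped.

**Claim 6.** *Let $K=\lceil100/\varepsilon^2\rceil$ and $M>K$. Using $O(\ln(M\varepsilon^2)/\varepsilon^2)$ samples, one can produce a list of at most $2K$ players that contains a good player with probability at least $0.97$.*

*Proof.* Draw $N=\lceil25\ln(200M\varepsilon^2)/\varepsilon^2\rceil$ samples, and play all matches classically on these same samples. The expected number of players who are not good but beat the champion is at most $2Me^{-N\varepsilon^2/25}\le0.01/\varepsilon^2$. With probability at least $0.99$, there are at most $1/\varepsilon^2$ of them. Assume this is so.

Let $B$ be the antisymmetric matrix with $B_{ij}=1$ if $i$ beat $j$. Let

$$
P=\Big\{x\in[0,1]^M:\sum\nolimits_ix_i=K\Big\}.
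$$

By the minimax theorem and antisymmetry, there is $x\in P$ with $y^*Bx\le0$ for all $y\in P$.

We claim that $x_i<1$ implies $(Bx)_i\le0$. Since $x^*Bx=0$, some $k$ has $x_k>0$ and $(Bx)_k\le0$. If $(Bx)_i>0$, moving a little weight from $k$ to $i$ gives $y\in P$ with $y^*Bx>0$, a contradiction.

So either the champion has weight 1, or the players who beat it have total weight at least $(K-1)/2$. In the second case, the good players have total weight at least $(K-1)/2-1/\varepsilon^2\ge48$.

Put each $i$ on the list independently with probability $x_i$. The list contains a good player with probability at least $1-e^{-48}$. By Chebyshev's inequality, it has more than $2K$ members with probability at most $1/K\le0.01$. If it is too long or empty, output an arbitrary player. ∎

The second stage is the following lemma, which is proved in Appendix A.

**Lemma 7.** *Suppose a quantum procedure outputs a winner for any unordered pair out of $M$ players. Suppose there is a set of good players, one of whom, the champion, beats each player outside the set with probability at least $2/3$. Then $O(\sqrt M)$ runs of the procedure suffice to produce a list of $O(\log M)$ players that contains a good player with probability at least $0.99$.*

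*Proof of Theorem 4(a).* Apply Claim 6 if $M>K$. This leaves at most $M'=\min\{M,2K\}$ players. Lemma 7 reduces them to $O(\log M')$ players in $O(\sqrt{M'}/\varepsilon)$ queries.

The third stage is Birgé's rule [7]. Play all remaining pairs, deciding each by the majority of $O(\log M')$ matches. This also takes $O(\sqrt{M'}/\varepsilon)$ queries. Let $r_i$ be the largest distance from $p_i$ to a player who beat it, or $0$ if there is none. Output a player $j$ that minimises $r_j$.

With probability at least $0.99$, the champion $i$ of this last list has $r_i<10\eta+\varepsilon$. If $j\ne i$, one of the two beat the other. Hence $d_H(p_i,p_j)\le\max\{r_i,r_j\}=r_i$, and $j$ is good.

All stages succeed with probability at least $0.95$. Each replaces $\eta$ by at most $11\eta+\varepsilon$, so the output is within $11^3\min_id_H(q,p_i)+133\varepsilon$ of $q$.

The number of queries is $O(\sqrt M/\varepsilon)$ if $M\le K$, and $O(\ln(M\varepsilon^2)/\varepsilon^2)$ otherwise. In both cases it is $O(Q(M,\varepsilon))$. Replacing $\varepsilon$ by $\varepsilon/133$ changes this by a constant factor. ∎

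### 4.2 Lower Bound in Model (ii)

Let $p_0$ be a reference distribution with full support, and suppose

$$
p_j(a)\le e^\kappa p_0(a)\qquad\text{for all } j\in[M]\text{ and } a\in A. \tag{2}
$$

The condition is one-sided: $p_j$ may vanish where $p_0$ does not. Define vectors $v_j\in\mathbb R^A$ and, for a probability vector $\pi$ on $[M]$, a number $\sigma_\pi$ by

$$
v_j(a)=\frac{p_j(a)-p_0(a)}{\sqrt{p_0(a)}},\qquad
\sigma_\pi^2=\Big\|\sum_j\pi_jv_jv_j^*\Big\|. \tag{3}
$$

We write $\Pr_j$ for the output distribution of an algorithm on input $p_j$.

**Lemma 8.** *Assume (2). For every $T$-query algorithm in model (ii), every $n$, every $\pi$, and all sets of outputs $E_1,\dots,E_M$,*

$$
\Big(\sum_j\pi_j\Pr\nolimits_j[E_j]\Big)^{1/2}\le e^{\kappa T/2}\bigg[\Big(\sum_j\pi_j\Pr\nolimits_0[E_j]\Big)^{1/2}+2T\sigma_\pi\bigg].
$$

*Proof.* Store the input string in a register $(\mathbb C^A)^{\otimes n}$ of $n$ cells. On input $p_j$, this register starts in the state $\mu_j^{\otimes n}$. A query has the form

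$$
O=\sum_i|i\rangle\langle i|\otimes O_i .
$$

The unitary $O_i$ acts on the $i$-th cell and on the other registers of the algorithm. It commutes with every diagonal matrix on that cell. No other operation touches the input register.

*The matrix.* Let $S_j$ be the diagonal matrix $\sqrt{p_j/p_0}$. Then

$$
\|S_j\|\le e^{\kappa/2},\qquad S_j\mu_0=\mu_j,\qquad S_j\mu_j=\mu_0+v_j .
$$

Define

$$
G_j=S_j-\mu_jv_j^*,\qquad \Gamma_j=G_j^{\otimes n}.
$$

Since $v_j\perp\mu_0$, we have $G_j\mu_0=\mu_j$. If $w\perp\mu_0$, then $\langle\mu_j,S_jw\rangle=\langle v_j,w\rangle$, and hence $G_jw=(I-\mu_j\mu_j^*)S_jw$. So $G_j$ maps $\mu_0^\perp$ into $\mu_j^\perp$ with norm at most $e^{\kappa/2}$.

*Its norm on reachable states.* For $J\subseteq[n]$, let $\mathcal H_J$ be the tensor product of $\mu_0^\perp$ in the cells of $J$ and $\mu_0$ in the other cells. Say that a vector has degree at most $T$ if its input register lies in $\bigoplus_{|J|\le T}\mathcal H_J$.

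The spaces $\Gamma_j\mathcal H_J$ are pairwise orthogonal, and $\Gamma_j$ has norm at most $e^{\kappa|J|/2}$ on $\mathcal H_J$. Therefore

$$
\|\Gamma_j\Phi\|\le e^{\kappa T/2}\|\Phi\|\qquad\text{for every }\Phi\text{ of degree at most }T. \tag{4}
$$

On input $p_0$ the initial state has degree 0, and a query raises the degree by at most 1. So all states of this run have degree at most $T$.

*One query.* Let $\Psi_t=\sum_i|i\rangle\Psi_{t,i}$ be the state just before the $t$-th query on input $p_0$. As $S_j$ is diagonal, on the $i$-th cell we have

$$
[G_j,O_i]=O_i\,\mu_jv_j^*-\mu_jv_j^*\,O_i .
$$

The commutator $[\Gamma_j,O_i]$ is this operator tensored with $G_j$ on the other $n-1$ cells. In those cells, the vector $[G_j,O_i]\Psi_{t,i}$ still has degree at most $T$. Applying (4) to them gives

$$
\|[\Gamma_j,O_i]\Psi_{t,i}\|\le e^{\kappa T/2}\big(\|v_j^*\Psi_{t,i}\|+\|v_j^*O_i\Psi_{t,i}\|\big),
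$$

where $v_j^*$ acts on the $i$-th cell. By (3), every vector $\Phi$ satisfies $\sum_j\pi_j\|v_j^*\Phi\|^2\le\sigma_\pi^2\|\Phi\|^2$. Squaring, averaging over $j$ and summing over $i$, we obtain

$$
\sum_j\pi_j\|[\Gamma_j,O]\Psi_t\|^2\le4e^{\kappa T}\sigma_\pi^2. \tag{5}
$$

*All queries.* Let $\Psi^{(j)}$ be the final state on input $p_j$. The matrix $\Gamma_j$ maps the initial state for $p_0$ to the initial state for $p_j$. It commutes with all operations except the queries. Moving it through the circuit one query at a time gives

$$
\|\Psi^{(j)}-\Gamma_j\Psi^{(0)}\|\le\sum_{t=1}^T\|[\Gamma_j,O]\Psi_t\| .
$$

Let $\Pi_j$ be the projector onto the outputs in $E_j$. It commutes with $\Gamma_j$ and does not raise the degree. By (4),

$$
\|\Pi_j\Psi^{(j)}\|\le e^{\kappa T/2}\|\Pi_j\Psi^{(0)}\|+\sum_{t=1}^T\|[\Gamma_j,O]\Psi_t\| .
$$

Take the $\pi$-weighted $\ell_2$-norm over $j$, and use the triangle inequality and (5). ∎

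### 4.3 The Silent Coin

Let $A=\{0,1\}^M$. Under $p_0$ the bits are independent, and each equals 1 with probability $\varepsilon^2$. Let $p_j$ be $p_0$ conditioned on $a_j=0$. The *silent coin problem* is to find $j\in[M]$ given access to $p_j$.

For distinct $j,k\in[M]$ we have $\langle\mu_j,\mu_k\rangle=1-\varepsilon^2$, so $d_H(p_j,p_k)=\varepsilon$. The next theorem therefore contains Theorem 4(b).

**Theorem 9.** *Let $M\ge2$ and $0<\varepsilon\le1/2$.*

*(a) In model (ii), a $T$-query algorithm finds a uniformly random silent coin with probability at most*

$$
\frac{(1+3\varepsilon T)^2}{M(1-\varepsilon^2)^T}. \tag{6}
$$

*In models (i), (ii) and (iv), bounded error requires at least $Q(M,\varepsilon)/41$ queries.*

*(b) Let $\varepsilon\to0$ and $M\varepsilon^2\to\infty$. In these three models, the bounded-error query complexity is $(1+o(1))\ln(M\varepsilon^2)/\varepsilon^2$. The classical sample complexity is $(1+o(1))\ln M/\varepsilon^2$.*

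*(c) In model (iii), $O(1/\varepsilon)$ queries suffice. There is also a family with the same pairwise Hellinger distances for which $O(1/\varepsilon)$ queries suffice in model (iv).*

For $M\approx\varepsilon^{-c}$ with $c>2$, part (b) says that the ratio of quantum to classical complexity tends to $1-2/c$. It tends to 1 if $M$ is superpolynomial in $1/\varepsilon$.

*Proof.* (a) Condition (2) holds with $e^\kappa=1/(1-\varepsilon^2)$, and

$$
v_j(a)=\frac{\varepsilon^2-a_j}{1-\varepsilon^2}\sqrt{p_0(a)} .
$$

As the bits are independent, these vectors are orthogonal. Each has squared norm $\varepsilon^2/(1-\varepsilon^2)$. For uniform $\pi$, this gives $2\sigma_\pi\le3\varepsilon/\sqrt M$. Apply Lemma 8 with $E_j=\{j\}$. Since $\sum_j\Pr_0[E_j]\le1$, we get (6).

Now suppose (6) is at least $2/3$, and put $u=\varepsilon^2T$. As $(1-\varepsilon^2)^{-T/2}\le e^u$,

$$
(1+3u/\varepsilon)e^u\ge\sqrt{2M/3}\ge1+\sqrt M/10 .
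$$

Hence $\varepsilon\sqrt M/10\le\varepsilon(e^u-1)+3ue^u\le4ue^u$. It follows that

$$
1+\varepsilon\sqrt M\le1+40ue^u\le e^{41u},
$$

which is the claimed bound.

(b) If (6) is at least $2/3$, then

$$
(\varepsilon+3u)^2e^{(1+o(1))u}\ge\tfrac23M\varepsilon^2 .
$$

So $u\ge(1-o(1))\ln(M\varepsilon^2)$.

For the upper bound, take $\lceil\ln(M\varepsilon^2)/\varepsilon^2\rceil$ samples and discard every coin that shows a 1. In expectation, at most $1/\varepsilon^2$ wrong coins remain. With probability at least $0.99$, at most $100/\varepsilon^2$ remain. Theorem 4(a) then finishes in $O(1/\varepsilon^2)$ queries, which is a lower-order term.

Classically, $\lceil\ln(3M)/\varepsilon^2\rceil$ samples discard all wrong coins with probability at least $2/3$. Conversely, by (2), an algorithm with $N$ samples has average success probability at most $e^{\kappa N}/M$.

(c) On the set $\{0,1,\dots,M\}$, let $p'_j$ give probability $\varepsilon^2$ to $j$ and $1-\varepsilon^2$ to $0$. Amplifying the non-zero outcomes finds $j$ in $O(1/\varepsilon)$ queries, whatever the garbage is.

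The vectors $\mu_{p'_j}$ have the same Gram matrix as the vectors $\mu_j$. So the two families have the same distances, and a fixed isometry maps each $\mu_j$ to $\mu_{p'_j}$. In model (iii), this isometry reduces the silent coin problem to the easy family. ∎

*Remark.* The exponentially large alphabet is not essential. Let $p_0$ be uniform on the affine plane $\mathbb F_k^2$. For each of the $k^2+k$ lines, take the uniform distribution on its complement. The vectors $v_j$ of non-parallel lines are orthogonal, and each parallel class has a Gram matrix of norm $k/(k-1)^2$. So $\sigma_\pi=O(k^{-3/2})$ for uniform $\pi$, and $\kappa=(1+o(1))/k$. By Lemma 8, finding the missing line takes at least $(1-o(1))k\ln k$ queries, while $(2+o(1))k\ln k$ classical samples suffice.

## 5 Testing One Distribution Against Many

We now show that Lemma 8 is tight for a whole class of instances. The task is to decide whether the input is $p_0$ or one of $p_1,\dots,p_M$, all different from $p_0$. In the notation of (3), put

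$$
\sigma=\min_\pi\sigma_\pi .
$$

If $M=1$ and $\kappa\le1$, then $\sigma=\|v_1\|=\Theta(d_H(p_0,p_1))$, which is the quantity from [5].

**Theorem 10.** *Assume (2) with $\kappa\le1$. In models (i), (ii) and (iv), the bounded-error query complexity of testing $p_0$ against $\{p_1,\dots,p_M\}$ is*

$$
O(1/\sigma)\qquad\text{and}\qquad\Omega\big(\min\{1/\sigma,\,1/\kappa\}\big).
$$

*In particular, it is $\Theta(1/\sigma)$ whenever $\kappa=O(\sigma)$.*

The term $1/\kappa$ cannot be dropped. For the silent coin, $1/\sigma=\Theta(\sqrt M/\varepsilon)$, whereas $O(\log M/\varepsilon^2)$ samples suffice.

*Proof.* For the lower bound, reduce the error to $0.01$ at the cost of a constant factor. Apply Lemma 8 with the optimal $\pi$, taking every $E_j$ to be the answer "not $p_0$". If $T\le1/\kappa$, we get

$$
\sqrt{0.99}\le\sqrt e\,(0.1+2T\sigma),
$$

so $T\ge1/(4\sigma)$.

For the upper bound, we use a vector-valued version of the feasible solution in [5, Section 4.2]. By the minimax theorem, there is a real positive semidefinite matrix $\rho$ of trace 1 with $v_j^*\rho v_j\ge\sigma^2$ for all $j$. Define

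$$
f(a)=\frac{\rho^{1/2}|a\rangle}{\sqrt{p_0(a)}},\qquad m_j=\mathbb E_{p_j}f-\mathbb E_{p_0}f=\rho^{1/2}v_j .
$$

Then $\|m_j\|\ge\sigma$, $\ \mathbb E_{p_0}\|f\|^2=1$, and $\mathbb E_{p_j}\|f\|^2\le e^\kappa$.

Let $\mathcal W$ be $\mathbb C^A$ extended by an orthogonal unit vector $z$. Put $H_a=f(a)z^*+zf(a)^*$. Let $H$ be the Hermitian operator on $\mathcal X\otimes\mathcal W$ that applies $H_a$ when the sample is $a$. For a state $\psi$ encoding $p_0$ and a state $\phi$ encoding $p_j$, set

$$
u_\psi=-\frac z{\sqrt\sigma},\qquad u_\phi=\frac{\sqrt\sigma\,m_j}{\|m_j\|^2},\qquad
w_\psi=H(\psi\otimes u_\psi),\qquad w_\phi=H(\phi\otimes u_\phi).
$$

In (1), the two terms $\pm\langle\psi\otimes u_\psi,H(\phi\otimes u_\phi)\rangle$ cancel. These are the only terms that depend on the garbage. What remains is

$$
\sum_a\big(p_0(a)-p_j(a)\big)\langle u_\psi,H_au_\phi\rangle=\frac{\langle m_j,u_\phi\rangle}{\sqrt\sigma}=1 .
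$$

Each of $\|u_\psi\|^2$, $\|u_\phi\|^2$ and $\|w_\psi\|^2$ is at most $1/\sigma$. Also $\|w_\phi\|^2=\mathbb E_{p_j}\langle f,u_\phi\rangle^2\le e^\kappa/\sigma$. Theorem 3 gives the bound. ∎

When the alternatives are obtained by conditioning, no assumption on $\kappa$ is needed.

**Corollary 11.** *Let $M\ge2$, and let $B_1,\dots,B_M$ be any events with $0<p_0(B_j)<1$. Let $p_j$ be $p_0$ conditioned on the complement of $B_j$. Let $\sigma(t)$ be the value of $\sigma$ for the alternatives with $p_0(B_j)\le t$, with $\sigma(t)=\infty$ if there are none. Put*

$$
R=\inf_{0<t\le1/2}\ \max\Big\{\frac1t,\ \frac1{\sigma(t)}\Big\}.
$$

*In models (i), (ii) and (iv), testing $p_0$ against $\{p_1,\dots,p_M\}$ with bounded error takes $\Omega(R)$ and $O(R\log M)$ queries.*

*Proof.* The alternatives with $p_0(B_j)\le t\le1/2$ satisfy (2) with $\kappa=2t\le1$.

For the upper bound, fix $t$. Test against these alternatives using Theorem 10, with the error reduced to $0.1$. Also take $O(\log M/t)$ samples, and check that every event with $p_0(B_j)>t$ occurs. Answer $p_0$ if both tests pass. An alternative of the first kind fails the first test with probability at least $0.9$, and one of the second kind always fails the second test. The input $p_0$ passes both with probability at least $2/3$.

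For the lower bound, we may assume $R>4$. Take $t=2/R$. Since $1/t<R$, the definition of $R$ forces $1/\sigma(t)\ge R$. Theorem 10, applied to this subfamily, gives $\Omega(R)$. ∎

## 6 Summary and Future Work

We found the worst-case quantum query complexity of selecting among $M$ distributions in Hellinger distance, up to a constant factor, in models (i), (ii) and (iv). The quadratic speed-up for a pair decays as $M$ approaches $1/\varepsilon^2$. Beyond that point, it is optimal to sample classically until about $1/\varepsilon^2$ candidates remain.

Several questions are left open. Our bounds are for constant error, and the optimal dependence on a small error probability is not determined here. We did not optimise the approximation factor $C$, and it would be interesting to know whether the best classical factor can be reached with the same number of queries. Finally, we do not know an equally simple formula that removes the factor $\log M$ from Corollary 11.

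## A Proof of Lemma 7

We may assume that $M$ exceeds a large constant, as otherwise we can output all players. Costs are counted in matches.

A *sampler* is a quantum procedure that outputs a player or the symbol $\bot$. Its *mass* is the probability that it outputs a player.

For an odd $r$, we *filter* a sampler through a *pivot* $y$ with $r$ matches as follows. Run the sampler. Keep its output $x$ if $x$ is a player other than $y$ and wins the majority of $r$ fresh matches against $y$. Otherwise output $\bot$. Filtering has two properties.

- **(F1)** If $y$ is drawn from the output of the sampler, conditioned on not being $\bot$, then the expected new mass is at most half of the old mass. Indeed, for independent $x$ and $y$ with the same distribution, the events "$x$ beats $y$" and "$y$ beats $x$" are disjoint and equally likely.
- **(F2)** If $y$ is not good, the probability of outputting the champion is multiplied by at least $1-e^{-r/18}$. This is Hoeffding's inequality [13].

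The list we output consists of all pivots used below. Drawing them directly by amplitude amplification would cost $O(\sqrt M\log^2M)$, because each run has to pass through all the filters. To avoid this, we first build a sampler that costs $O(\log^2M)$ and raises the amplitude of the champion by a factor of $\Omega(\log^2M)$. The filters then add only a constant factor to the cost of a run.

Let $L$ be the least integer with $3^L\ge\ln^2M$, and put $t_k=5k+12$.

**Step 1: the first pivots.** Let $\mathcal B_0$ output a uniformly random player. For $t=1,\dots,t_L$, run $\mathcal B_{t-1}$ and measure its output, repeating up to $\lceil M^{1/3}\rceil$ times until a player appears. Let $\mathcal B_t$ be $\mathcal B_{t-1}$ filtered through this player with $36t+1$ matches. If no player appears, let $\mathcal B_t=\mathcal B_{t-1}$. This step costs $O(M^{1/3}L^3)=o(\sqrt M)$.

Let $m_t$ be the mass of $\mathcal B_t$. By (F1) and the inequality $m(1-m)^N\le1/N$,

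$$
\mathbb E\,m_t\le\tfrac12\mathbb E\,m_{t-1}+M^{-1/3},\qquad\text{hence}\qquad \mathbb E\,m_t\le2^{-t}+2M^{-1/3}.
$$

So $\mathbb E\sum_{k=0}^L9^km_{t_k}\le2^{-11}+o(1)$. By Markov's inequality, with probability at least $0.995$,

$$
\sum_{k=0}^L9^km_{t_k}\le\frac14. \tag{7}
$$

Assume (7). Assume also that no pivot so far is good, since otherwise the list is already correct. By (F2), $\mathcal B_{t_L}$ outputs the champion with probability at least

$$
\frac1M\Big(1-\sum_{t\ge1}e^{-2t}\Big)\ge\frac1{2M}.
$$

**Step 2: nested amplification.** Let $\mathcal C_0=\mathcal B_{t_0}$. Let $\mathcal C_{k+1}$ be one round of amplitude amplification on $\mathcal C_k$, followed by the filters numbered $t_k+1,\dots,t_{k+1}$.

By Theorem 2, the probability of each player under $\mathcal C_k$ is $\lambda_k^2$ times its probability under $\mathcal B_{t_k}$, where

$$
\lambda_0=1,\qquad\lambda_{k+1}=\lambda_k\big(3-4\lambda_k^2m_{t_k}\big).
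$$

By (7) and induction, $0<\lambda_k\le3^k$. Therefore

$$
\lambda_L\ge3^L\prod_{k<L}\Big(1-\tfrac43\,9^km_{t_k}\Big)\ge\tfrac23\,3^L .
$$

So $\mathcal C_L$ outputs the champion with probability at least $\beta=9^L/(5M)$. The costs $c_k$ of the samplers $\mathcal C_k$ satisfy $c_0=O(1)$ and $c_{k+1}\le3c_k+O(k+1)$. Hence $c_L=O(3^L)$.

**Step 3: the remaining pivots.** Start from $\mathcal C_L$. Repeatedly use Theorem 2 to draw a pivot from the current sampler, conditioned on not being $\bot$. Then filter the sampler through this pivot with $r$ matches, where $r$ is the least odd integer above $36\ln M$.

First consider this process without a cut-off. Its pivots are distinct, so there are at most $M$ of them. By (F2), the mass stays at least $\beta(1-1/M)\ge\beta/2$ until a good pivot is drawn. In particular, a good pivot is eventually drawn.

The mass never increases. By (F1) and Markov's inequality, each pivot multiplies it by at most $3/4$ with probability at least $1/3$. So, for each $\ell$, the expected number of pivots drawn while the mass lies in $\big((3/4)^{\ell+1},(3/4)^\ell\big]$ is at most 3. Each of them takes an expected $O((4/3)^{\ell/2})$ runs of the sampler.

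Sum over all $\ell\ge0$ with $(3/4)^\ell\ge\beta/2$. Up to and including the first good pivot, the process uses $O(\log M)$ pivots and $O(\beta^{-1/2})$ runs in expectation.

We stop the process as soon as either count exceeds 400 times this bound on its expectation. A good pivot is drawn before that with probability at least $0.995$. With $O(\log M)$ pivots, one run costs $O(3^L+\log^2M)=O(3^L)$. So this step always costs

$$
O\big(3^L\beta^{-1/2}\big)=O(\sqrt M).
$$

The list has $t_L+O(\log M)=O(\log M)$ members, and it contains a good player with probability at least $0.99$. ∎
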